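# A (3f+1)-Robustness Threshold for Size-Independent Frequency Tolerance of Deterministic Oscillators Coupled by Anonymous, Instantaneous Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan and Ishii synchronize heterogeneous pulse-coupled oscillators (PCOs) on $(2f+1)$-robust digraphs under stealthy $f$-local attacks. The frequency spread they admit shrinks at least exponentially with the number of normal oscillators. We determine when it can be made independent of the network size $N$. We consider identical deterministic oscillators that have only their own clocks, send a bounded number of instantaneous pulses per round, and must keep their rounds in step. Attackers have the same pulse budget. If pulses are anonymous and the initial phases may differ by a fixed positive amount, no protocol tolerates a spread above $O(f/N)$ on all $3f$-robust digraphs. This holds even with unlimited memory, arbitrary messages and immediate relaying. On $(3f+1)$-robust digraphs, a protocol with two kinds of content-free pulses and exact timing synchronizes phases and frequencies exactly in eight rounds. It requires $\Delta_0+50\delta<0.5$, where $\Delta_0$ bounds the initial phases and $\delta$ is a known bound on the frequency spread. If receivers can tell their incoming links apart, the threshold drops to $2f+1$.

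## I. Introduction

Pulse coupling began as a model of biological rhythms [2] and is now used to synchronize clocks with very little communication. Because pulses are easy to forge, attack-resilient mechanisms have been developed for dense graphs [3], [4] and robust graphs [5]. These works assume a common frequency.

Yan and Ishii [1] removed that assumption by adapting the mean-subsequence reduced algorithm [6]. On a $(2f+1)$-robust digraph with $N$ nodes, $R$ of them normal, their first algorithm withstands stealthy attacks if

$$\Delta(0)+\frac{4NR}{\alpha^{2NR}}\,\delta(0)<0.5. \tag{1}$$

Here $\Delta(0)$ and $\delta(0)$ are the initial phase and frequency spreads, and $\alpha\le 1/2$ bounds the averaging weights from below. Their second algorithm uses only pulses and relative frequencies, under a similar condition. They note that (1) is conservative. We ask whether the dependence on network size can be removed altogether.

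Two features of pulse coupling bear on this question.

1) Pulses arrive instantly, so a chain of reactions can cross the network in one round. Known limits on agreement speed and clock skew assume lock-step message passing [7], [8] or uncertain delays [9], and do not apply.

2) As [1] stresses, pulses do not identify their senders. An oscillator that notices one late neighbor, and then hears one warning, cannot tell whether it has two witnesses or one attacker.

Our contributions are as follows.

1) Theorem 1 shows that anonymity can stop every chain of reactions. It bounds the frequency spread tolerated on $3f$-robust digraphs by any anonymous protocol in the model of Section III. Since $3f\ge 2f+1$, it applies under the graph assumption of [1].

2) Theorem 2 shows that one more unit of robustness removes the obstruction. With exact timing, (1) can then be replaced by $\Delta_0+50\delta<0.5$. If links are identified, the same protocol works on $(2f+1)$-robust digraphs.

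The table gives the spread that can be guaranteed in this model on all $r$-robust digraphs with $N$ nodes, for large $N$. We fix $f\ge1$, the phase bound $0<\Delta_0<0.5$, and the number $k\ge2$ of kinds of pulses.

| Robustness | Anonymous pulses | Identified links |
|---|---|---|
| $r\le 2f$ | no positive spread | no positive spread |
| $2f+1\le r\le 3f$ | $O(1/N)$ | a positive constant |
| $r\ge 3f+1$ | a positive constant | a positive constant |

The threshold differs from the classical requirement $N\ge 3f+1$ [10], [11], which counts nodes and holds even with identified links. Byzantine frequency correction on complete graphs is studied in [12], and skew bounds for networks of replicated clusters in [13]. We know of no earlier result that separates the two columns of the table.

Several ingredients are borrowed. Clock scaling in impossibility proofs comes from [10], [11], and symmetry arguments for anonymous networks from [14]. Relaying after $f+1$ signals is due to Srikanth and Toueg [15]. Flooding extreme values to accelerate agreement appears in [16].

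Sections II and III give the preliminaries and the model. Section IV proves the lower bound and Section V presents the protocol. Section VI gives an example and Section VII concludes.

## II. Preliminaries: Network Robustness

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $N$ nodes, and let $d_i$ be the in-degree of node $i$. A node *hears* its in-neighbors.

**Definition 1** ([6]). $\mathcal G$ is *$r$-robust* if, of any two disjoint nonempty node sets, at least one contains a node with $r$ or more in-neighbors outside that set.

The nodes are divided into a normal set $\mathcal R$ and a misbehaving set $\mathcal F$. Throughout, $f\ge1$ and $\mathcal F$ is *$f$-local*: each normal node hears at most $f$ nodes of $\mathcal F$. We use two standard facts (cf. [6]).

**Lemma 1.** Let $\mathcal G$ be $r$-robust with $r\ge 2f+1$, and let $Q,U\subseteq\mathcal R$ be disjoint and nonempty. Suppose each node of $Q$ has at most $f$ normal in-neighbors outside $Q$. Then some node of $U$ has at least $r-f$ normal in-neighbors outside $U$.

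*Proof.* Each node of $Q$ has at most $2f<r$ in-neighbors outside $Q$. So some node of $U$ has $r$ in-neighbors outside $U$, and at most $f$ of them misbehave. ∎

**Lemma 2.** Suppose the nodes can be ordered so that the first $2r$ form a complete digraph and every later node hears at least $r$ earlier ones. Then $\mathcal G$ is $r$-robust.

*Proof.* One of any two disjoint nonempty sets contains at most $r$ of the first $2r$ nodes. The earliest node of that set hears $r$ nodes outside it. ∎

## III. Problem Formulation

Fix $0<\Delta_0<0.5$ and $\delta>0$. The normal oscillators start with phases and frequencies

$$\phi_i(0)\in[0,\Delta_0],\qquad \omega_i(0)\in\Omega\triangleq[1,1+\delta]. \tag{2}$$

As in [1, Sec. V], an oscillator cannot read its absolute frequency. It can shift its phase and multiply its frequency by a factor of its choice. Its measure of time is therefore the local clock

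$$h_i(t)=\phi_i(0)+\omega_i(0)\,t .$$

### A. Protocols

To order reactions that take no time, we divide each instant into steps $0,1,2,\dots$. A pulse is heard at the instant and step of its emission.

A *moment* is a pair (local clock reading, step), and moments are ordered lexicographically. The *history* of an oscillator lists the pulses it has heard, with their moments. With *anonymous pulses*, it records only the multiset of pulses at each moment. With *identified links*, it also records a local number for the link that delivered each pulse.

**Definition 2.** A *$k$-pulse protocol* is a deterministic program shared by all normal oscillators. It may depend on $N,f,d_i,\Delta_0,\delta$. From the history it schedules its next action, and it may reschedule whenever a pulse arrives. An action at a moment depends only on the history before that moment. In addition:

- **(P1)** It divides time into rounds. Round $n$ ends at a reading $E_n$ with $0.5\le E_n-E_{n-1}\le2$, where $E_0=0$.
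- **(P2)** There are $k$ kinds of pulses, and each kind is emitted at most once per round. A pulse may carry any message.
- **(P3)** An oscillator that has heard nothing does not act before its clock reads $0.5$.

The initial reading is not part of the history. Together with (P3), this prevents the oscillators from using $t=0$ as a common signal.

Algorithm 2 of [1] uses two kinds, start and end pulses. It pairs them by sender and thus relies on identified links. Algorithm 1 of [1] reads absolute frequencies and lies outside this model.

### B. Attack model

Misbehaving nodes may collude, and they know the protocol and the initial states.

**Definition 3.** An attack is *stealthy* if every misbehaving node emits at most one pulse of each kind during each round of each of its normal out-neighbors.

### C. Resilient synchronization

Let $\Delta(t)$ be the length of the shortest arc containing the normal phases after all steps of instant $t$. Following [1], *resilient synchronization* requires $\omega_i(t)\in\Omega$ and $\Delta(t)<0.5$ at all times. It also requires the phase and frequency differences of normal oscillators to tend to zero.

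**Definition 4.** An execution is *in step* if:

- **(S1)** a pulse emitted by a normal node in its round $n$ is heard by its normal out-neighbors in their round $n$;
- **(S2)** the round numbers of two normal nodes never differ by more than one.

In [1], rounds are phase cycles and the bound on $\Delta(t)$ serves to secure these properties. Property (S1) is what makes pulse counting meaningful. While it holds, a stealthy attack never produces more than $d_i$ pulses of one kind in a round, so it passes the detection test of [1].

A protocol *tolerates $(\Delta_0,\delta)$ on $\mathcal G$* if its executions are in step and achieve resilient synchronization for every $f$-local set, every initial state (2) and every stealthy attack.

## IV. A Lower Bound for Anonymous Pulses

In this section, let $\delta\le0.5$ and

$$N\delta\ \ge\ 100f\left(2^k+\frac1{\Delta_0}\right). \tag{3}$$

Fix an anonymous $k$-pulse protocol. We build a slow and a fast chain of oscillators whose corresponding layers have the same history. Robustness forces the layers to learn the difference one after another, and the attack makes this process slow.

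### A. Design of the network and the attack

Set
$$H=7/\delta,\qquad K=\left\lfloor H/\Delta_0+(2H+1)2^k\right\rfloor+1 .$$

A *slow* node starts with phase $0$ and frequency $1$. A *fast* node starts with phase $\Delta_0$ and frequency $1+\delta$. When slow clocks read $x$, fast clocks read
$$D(x)=\Delta_0+(1+\delta)x .$$
A pulse emitted by a slow node at moment $(x,q)$ is thus heard by a fast node at the *delayed moment* $(D(x),q)$.

**Nodes.** The normal nodes form slow layers $X_0,\dots,X_K$ and fast layers $Y_0,\dots,Y_K$. We call $X_j$ and $Y_j$ *twins*. The layers $X_K$ and $Y_K$ have $6f$ nodes each, and the others have $f+1$. For $1\le j\le K$ there are also groups $A_j$ and $B_j$ of $f$ misbehaving nodes each. By (3), the total is at most
$$6f(K+2)\le\frac f\delta\left(\frac{42}{\Delta_0}+87\cdot2^k+9\right)\le N .$$
We enlarge $X_0$ to obtain exactly $N$ nodes.

**Edges.** The nodes of $X_0$, $Y_0$ and all misbehaving groups hear exactly $X_K$. For $1\le j\le K$:

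- A node of $X_j$ hears $f$ nodes of $X_{j-1}$, the group $A_j$, and all other nodes of $X_j\cup\dots\cup X_K$.
- A node of $Y_j$ hears $f$ nodes of $Y_{j-1}$, $f$ nodes of $X_{j-1}$, and the group $B_j$. It also hears all other nodes of $Y_j\cup\dots\cup Y_K$, except for $f$ of them taken from a single layer $Y_{m(j)}$.

The index $m(j)\ge j$ is chosen below. For any choice, twins have equal in-degrees and the misbehaving set is $f$-local. The graph is $3f$-robust by Lemma 2: list $X_K$ first, and $Y_1,\dots,Y_K$ last in this order.

Nodes of one layer will always have the same history. We may therefore speak of the history and the pulses of a layer.

**Attack.** The attack depends on moments $\tau_0\le\dots\le\tau_K$. The pulses of $A_j$ are timed on the slow clock and those of $B_j$ on the fast clock. A *copy* of a pulse has the same kind and message.

At moments before $\tau_j$, every node of $A_j$ copies

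- **(A1)** each pulse of $X_{j-1}$, at its delayed moment;
- **(A2)** each pulse emitted by $Y_{j-1}$ after $\tau_{j-1}$, at the same moment.

At moments before $\tau_j$, every node of $B_j$ copies

- **(B1)** each pulse of $Y_{m(j)}$, at the same moment;
- **(B2)** each pulse emitted by $X_{j-1}$ after $\tau_{j-1}$, at the same moment.

From $\tau_j$ on, both groups are silent.

**Choice of $\tau_j$ and $m(j)$.** The *slot* of a normal pulse is the pair (sender's round, kind). Let $J_j$ be the set of slots still available to $X_j$ after moment $\tau_j$. It consists of the unused slots of the current round and all slots of later rounds. Write $\rho_j$ for the reading of $\tau_j$.

Put $\tau_0=(0.5,0)$. Let $\tau_j$ be the first moment $\tau\ge\tau_{j-1}$ at which one of the following holds:

- **(a)** each of $X_j,\dots,X_K$ has used some slot of $J_{j-1}$ at or before $\tau$;
- **(b)** $\tau=(\rho_{j-1}+\Delta_0,0)$.

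If $\tau_j>\tau_{j-1}$, then by minimality some $X_m$ with $m\ge j$ uses no slot of $J_{j-1}$ before $\tau_j$. Let $m(j)$ be such an index. If $\tau_j=\tau_{j-1}$, let $m(j)=j$.

This definition is not circular. Generate the histories in the order of local moments, which is possible because no pulse is heard or copied at a moment earlier than that of its emission. At each moment, first determine the normal actions, then test (a) and (b), and then deliver the pulses. By (P1) and (P2), a bounded range of readings contains finitely many pulses. Before $\tau_j$, rule (B1) exactly replaces the $f$ omitted links, so $m(j)$ affects no history until it has been chosen.

The result is a fixed graph and a fixed list of false pulses, which the attackers compute in advance. By determinism, the real-time execution has the histories just generated.

### B. Analysis of the attack

**Lemma 3.** The twins $X_j$ and $Y_j$ have the same history before $\tau_j$. Hence they act identically at all moments up to and including $\tau_j$.

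*Proof.* By (P3), nothing is heard before $\tau_0$. We use induction over the moments at which pulses occur. Let $\sigma<\tau_j$ with $j\ge1$, and compare what the twins hear at $\sigma$.

For $m\ge j$ we have $\sigma<\tau_m$, so $X_m$ and $Y_m$ emit the same pulses at $\sigma$. With (B1), both twins hear these pulses with equal multiplicities.

If $\sigma\le\tau_{j-1}$, then $X_{j-1}$ and $Y_{j-1}$ emit the same pulses at $\sigma$, and each twin hears them $f$ times. If $\sigma>\tau_{j-1}$, then by (A2) and (B2) each twin hears the pulses of both layers $f$ times.

Finally, $Y_j$ hears $f$ times each pulse of $X_{j-1}$ whose delayed moment is $\sigma$. By (A1), so does $X_j$. There are no other pulses. ∎

**Lemma 4.** No misbehaving node copies two pulses with the same slot. Moreover, whenever a layer hears a copy, its twin hears a normal pulse with that slot at the same moment.

*Proof.* Each rule copies a single layer, and a layer uses each slot at most once. If $\tau_j=\tau_{j-1}$, rules (A2) and (B2) are void.

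Suppose that $\tau_j>\tau_{j-1}$. By Lemma 3, the pulses copied under (A2) and (B2) have slots in $J_{j-1}$. By Lemma 3 and the choice of $m(j)$, those copied under (B1) do not.

A pulse copied under (A1) was emitted at a moment $(x,q)$ with
$$(D(x),q)<\tau_j\le(\rho_{j-1}+\Delta_0,0).$$
Since $D(x)\ge x+\Delta_0$, we get $x<\rho_{j-1}$. Its slot was therefore used before $\tau_{j-1}$ and is not in $J_{j-1}$. This proves the first claim.

Under (A1), (A2) and (B2), the twin hears the original pulse. Under (B1), it hears the identical pulse of $X_{m(j)}$. ∎

**Lemma 5.** It holds that $\rho_K>H$.

*Proof.* Suppose $\rho_K\le H$. An index $j$ at which (b) holds has $\rho_j=\rho_{j-1}+\Delta_0$. There are at most $H/\Delta_0$ such indices.

Let (a) hold at $j$, and let $j'>j$. The layer $X_{j'-1}$ has used a slot of $J_{j-1}$ by the moment $\tau_j\le\tau_{j'-1}$. That slot is not in $J_{j'-1}$, so $J_{j'-1}\ne J_{j-1}$. Thus the indices at which (a) holds have pairwise different sets $J_{j-1}$.

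Each such set is determined by a round number and a subset of the $k$ kinds. By (P1), the round number is at most $2H+1$. Hence $K\le H/\Delta_0+(2H+1)2^k$, contrary to the definition of $K$. ∎

We can now state the lower bound.

**Theorem 1.** Let $f,k\ge1$, $0<\Delta_0<0.5$ and $0<\delta\le0.5$, and let $N$ satisfy (3). For every anonymous $k$-pulse protocol, there are a $3f$-robust digraph on $N$ nodes, initial states (2) and a stealthy $f$-local attack whose execution is not in step. In particular, the protocol does not tolerate $(\Delta_0,\delta)$ on this digraph.

*Proof.* Consider the execution constructed above.

*Case I: (S1) always holds.* By Lemmas 3 and 4, a copy of a pulse of round $n$ is heard in round $n$. No slot is copied twice, so the attack is stealthy.

At time $t=4/\delta$, the slow clocks read $4/\delta$ and the fast clocks read $4/\delta+4+\Delta_0\le H$. By Lemmas 3 and 5, the layers $X_K$ and $Y_K$ end their rounds at the same readings up to $H$. By (P1), at least two of these readings lie in $(4/\delta,\,4/\delta+4]$. So $Y_K$ is at least two rounds ahead of $X_K$, and (S2) fails.

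*Case II: (S1) fails.* Let $\sigma$ be the least local moment at which a normal node hears a normal pulse in the wrong round. Keep the graph, and silence every attacker from moment $\sigma$ on.

The histories before $\sigma$ do not change, and neither do the normal actions up to and including $\sigma$. Hence (S1) still fails. All remaining copies occur before $\sigma$, so the argument of Case I shows that this attack is stealthy. ∎

A one-layer version of the construction covers smaller robustness.

**Proposition 1.** Let $N\ge10f$. Even with identified links, no $k$-pulse protocol tolerates $(\Delta_0,\delta)$ with $\delta>0$ on all $2f$-robust digraphs with $N$ nodes.

*Proof.* Take $4f$ slow nodes $X$, $4f$ fast nodes $Y$, and misbehaving groups $A,B$ of size $f$. A node of $X$ hears $A$ and the rest of $X$. A node of $Y$ hears $f$ nodes of $X$, the group $B$, and $3f-1$ other nodes of $Y$. All remaining nodes hear $X$, and any extra nodes are slow. By Lemma 2, the graph is $2f$-robust.

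Let $A$ copy the pulses of $X$ at their delayed moments, and let $B$ copy those of $Y$ at the same moments. Number the links so that links from $A$ to $X$ correspond to links from $X$ to $Y$. Then $X$ and $Y$ have equal histories forever. The two cases in the proof of Theorem 1 apply, with $X,Y$ in place of $X_K,Y_K$. ∎

**Remark 1.** Theorem 1 concerns synchronization under all stealthy attacks, as in [1, Theorem 1]. It does not exclude detectors that use more than pulse counts to expose some of these attacks.

## V. Synchronization with a Size-Independent Tolerance

In this section we assume

$$\Delta_0+50\delta<0.5 \tag{4}$$

and the following.

**Assumption 1.** The attack is stealthy and $\mathcal G$ is $r$-robust. Here $r=3f+1$ for anonymous pulses and $r=2f+1$ for identified links.

### A. Design of the algorithm

In the first round, an oscillator relays after a *single* pulse. Attackers can make it fire early, but they cannot make it fire later than a normal in-neighbor. The oscillators that fire last therefore hear no normal node outside their own group. This group shares two instants, which give it a common time scale.

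The second round identifies the group. It then agrees on a period and announces that period to the others.

Put $\lambda=1+\delta$ and $\beta_n=n-0.5+25\delta$. For $n\le7$, round $n$ ends at reading $n+0.5$. After round 1, only end pulses are sent and counted, and a node sends at most one per round. Reactions occur in the next step of the same instant. Phases and frequencies are unchanged until Step 5.

---

**Algorithm 1** (oscillator $i$)

**1: Round 1.** Emit a start pulse upon hearing one, or at reading $0.5$, whichever comes first. Call this instant $s_i$.

Emit an end pulse upon hearing one at an instant later than $s_i$, or at reading $1$, whichever comes first. Call this instant $e_i$.

Let $a_i$ be $d_i$ minus the number of start pulses heard at instants $\le s_i$. Let $b_i$ be $d_i$ minus the number of end pulses heard at instants $\le e_i$.

**2: Round 2.** From reading $2$ on, emit as soon as the applicable test is met.

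- *Anonymous pulses:* $\max\{a_i,b_i,c_i\}\ge f+1$, where $c_i$ counts the pulses heard in this round.
- *Identified links:* at least $f+1$ links are flagged. A link is flagged if it delivered no start pulse by $s_i$, or no end pulse by $e_i$, or if it has delivered a pulse in this round.

A node that emits in this round is a *follower*. The other nodes are *leaders*.

**3: Rounds 3–8, follower.** Emit upon hearing $f+1$ pulses in the current round.

**4: Rounds 3–8, leader.** Initialize the value $p_i=1/(h_i(e_i)-h_i(s_i))$ before round 3. In round $n$, assign to each instant $t$ the *mark*
$$\frac{h_i(t)-h_i(s_i)}{\beta_n\,\bigl(h_i(e_i)-h_i(s_i)\bigr)} .$$

- a) *Forward rounds, $n=3,5,7,8$.* Schedule a pulse at mark $p_i$, but emit earlier upon hearing $f+1$ pulses in the round. If the emission has mark $w$, set $p_i=w$.
- b) *Reflected rounds, $n=4,6$.* Find the *cell* $[\lambda^\ell,\lambda^{\ell+2})$ containing $p_i$, where the integer $\ell$ is even for $n=4$ and odd for $n=6$. Schedule a pulse at mark $\lambda^{2\ell+2}/p_i$, but emit earlier upon hearing $f+1$ pulses in the round with marks above $\lambda^\ell$. If the emission has mark $w$, set $p_i=\lambda^{2\ell+2}/w$.

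**5:** On emitting in round 8, reset the phase to $0$. Divide the frequency by the local time elapsed since the emission in round 7. From then on, ignore all pulses, fire at phase $1$, and end each round at phase $0.5$.

---

### B. Performance analysis

Define $s^*=\max_{i\in\mathcal R}s_i$ and $e^*=\max_{i\in\mathcal R}e_i$, and put
$$u=e^*-s^*>0,\qquad L=\{i\in\mathcal R:\ s_i=s^*,\ e_i=e^*\}.$$

We also define time windows. Let $W_1=[0,1]$. Let $W_2$ run from the first to the last instant at which a normal clock reads $2$. For $3\le n\le8$, let
$$W_n=\left[s^*+\beta_n\lambda^{-3},\ s^*+\beta_n\lambda^2\right].$$

**Lemma 6.** During $W_1$, all normal readings are below $1.5$. During $W_n$ with $2\le n\le8$, they lie in $(n-0.5,\,n+0.5)$.

*Proof.* Normal readings at time $t$ lie in $[t,\,t+\Delta_0+\delta t]$. With (4), this settles $W_1$ and $W_2$.

By (4), $\delta<0.01$. Hence $\beta_n<8$, $\lambda^{-3}\ge1-3\delta$ and $\lambda^3\le1+3.04\delta$. Also $s^*\le0.5$. For $t\in W_n$ with $n\ge3$, it follows that
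$$h_i(t)\ge\beta_n\lambda^{-3}\ge\beta_n-24\delta>n-0.5$$
and
$$h_i(t)\le\Delta_0+\lambda/2+\beta_n\lambda^3\le n+\Delta_0+50\delta<n+0.5 .\qquad ∎$$

**Lemma 7.** The set $L$ is nonempty, hears no normal node outside $L$, and is exactly the set of leaders. The normal pulses of rounds 1 and 2 are emitted in $W_1$ and $W_2$, respectively.

*Proof.* Pulses of round 1 are emitted by reading $1$, hence in $W_1$.

Let a normal node $i$ hear a normal node $j$. Step 1 gives $s_i\le s_j$. Since $e_j>s_j\ge s_i$, it also gives $e_i\le e_j$. Thus neither of the nonempty sets $\{i:s_i=s^*\}$ and $\{i:e_i=e^*\}$ hears a normal node outside itself. By Lemma 1 they intersect, and their intersection $L$ has the same property.

For $i\in L$, every normal in-neighbor was on time in round 1. Hence $a_i,b_i\le f$, and only links from misbehaving nodes were late.

Consider the first pulse emitted after round 1 by a node of $L$. Its sender has heard no normal pulse since round 1, so it has met neither test in Step 2. The pulse is therefore a scheduled pulse of round 3, emitted at $s^*+\beta_3/\omega_i(0)\in W_3$. By then all normal nodes have left round 2. So every node of $L$ is a leader.

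No normal node emits in round 2 before $W_2$. Let $U$ be the set of nodes in $\mathcal R\setminus L$ that have not emitted in round 2 by the end of $W_2$. Suppose $U\neq\varnothing$. Lemma 1 with $Q=L$ gives a node $i\in U$ with $r-f$ normal in-neighbors outside $U$. Each of them belongs to $L$ or has emitted in $W_2$. Since $i\notin L$, we have $s_i<s^*$ or $e_i<e^*$.

With identified links, all these $f+1$ links are flagged.

With anonymous pulses, there are $2f+1$ such neighbors. Either $f+1$ of them have emitted, so $c_i\ge f+1$, or $f+1$ of them lie in $L$. In the latter case, they were all late with the same kind of pulse. Every other in-neighbor sent at most one pulse of that kind in round 1, so $\max\{a_i,b_i\}\ge f+1$.

In each case $i$ emits by the end of $W_2$, a contradiction. ∎

By Lemma 7, all leaders assign the same mark $(t-s^*)/(\beta_nu)$ to an instant $t$. Their initial values are $p_i=1/(u\,\omega_i(0))$. Let $I$ be the smallest interval containing these values, so that $uI\subseteq[\lambda^{-1},1]$.

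**Lemma 8.** In each round $n=3,\dots,8$, every normal node emits between the earliest and the latest scheduled instant. These instants lie in $W_n$, and the values of the leaders remain in $I$.

*Proof.* We use induction on $n$. A scheduled mark is within a factor $\lambda^2$ of a value in $I$, so its instant lies in $W_n$. The normal pulses of earlier rounds were heard in those rounds, by the induction hypothesis and Lemmas 6 and 7.

The first normal node to emit after round $n-1$ has thus heard at most $f$ pulses in its current round. It must be a leader emitting on schedule. Every leader emits by its scheduled instant.

Suppose some followers are still silent after the latest scheduled instant. By Lemma 1 with $Q=L$, one of them has heard $f+1$ pulses, which is impossible.

It remains to check the values. In a forward round, the new $p_i$ lies between the smallest old value and the old $p_i$.

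In a reflected round, a leader of the cell $[\lambda^\ell,\lambda^{\ell+2})$ emits at a mark in $(\lambda^\ell,\lambda^{\ell+2}]$. These ranges are disjoint for different cells, and leaders hear no followers. The first leader of a cell to emit has therefore counted no normal pulse, and it emits on schedule. Consequently, the new $p_i$ lies between the old $p_i$ and the largest old value in its cell. ∎

**Lemma 9.** After round 6, all leaders hold the same value $p^*\in I$, and they keep it.

*Proof.* Consider a forward round, and let $Q$ be the set of leaders with the largest new value. The normal in-neighbors of a node of $Q$ that lie outside $Q$ emitted at strictly earlier instants. There are at most $f$ of them, since otherwise that node would have emitted earlier.

Suppose that in the following reflected round all values lie in one cell. The nodes of $Q$ then have the earliest scheduled instant, and by Lemma 8 they emit exactly then. If some leaders remained silent at that instant, Lemma 1 would give one that has counted $f+1$ pulses. So all leaders emit together and adopt the same value.

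Since $\max I\le\lambda\min I$, the interval $I$ lies in $[\lambda^\ell,\lambda^{\ell+2})$ for $\ell=\lfloor\log_\lambda\min I\rfloor$. The preceding argument applies to rounds 3 and 4 if $\ell$ is even, and to rounds 5 and 6 if $\ell$ is odd. Once the values agree, the scheduled instants coincide, and Lemma 8 shows that the common value is preserved. ∎

These lemmas give the positive result.

**Theorem 2.** Suppose that the initial states satisfy (2) and (4), the bound $\delta$ is known, and Assumption 1 holds. Then Algorithm 1 is in step and achieves resilient synchronization. From the pulse of round 8 on, which occurs before $t=9$, all normal oscillators have exactly the same phase and frequency.

*Proof.* By Lemmas 8 and 9, all normal nodes emit at $T_n=s^*+\beta_nup^*$ for $n=7,8$. Thus $T_8-T_7=up^*\in[\lambda^{-1},1]$ and $T_8<9$.

Before $T_8$, the frequencies are unchanged and $\Delta(t)\le\Delta_0+9\delta<0.5$. At $T_8$, every normal node takes phase $0$ and frequency
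$$\frac{\omega_i(0)}{\omega_i(0)\,up^*}=\frac1{up^*}\in\Omega .$$
Nothing is adjusted afterwards.

Properties (S1) and (S2) hold up to $T_8$ by Lemmas 6–8 and the bound $\Delta_0+9\delta$ on clock differences. After $T_8$ the rounds coincide.

Finally, we check (P1). We have $7.5+\delta\le h_i(T_8)<8.5$, and the new period lasts between $\lambda^{-1}$ and $\lambda$ on every local clock. So round 8 and all later rounds have admissible lengths. ∎

Theorem 1, Proposition 1 and Theorem 2 together determine both thresholds.

**Corollary 1.** Fix $f\ge1$, $k\ge2$, $r\ge1$ and $0<\Delta_0<0.5$. Consider the statement that there is one $\delta>0$ such that, for every $N$, some $k$-pulse protocol tolerates $(\Delta_0,\delta)$ on all $r$-robust digraphs with $N$ nodes. With anonymous pulses, it holds if and only if $r\ge3f+1$. With identified links, it holds if and only if $r\ge2f+1$.

**Remark 2.** With identified links, let a node raise an alarm when one link delivers two pulses of one kind in a round. As long as the attack is stealthy, the execution is in step and no alarm occurs. The first violation of stealthiness raises one. We thus obtain the "synchronize or detect" conclusion of [1, Theorem 3], on the same graphs and with the same two kinds of pulses, under condition (4).

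**Remark 3.** Algorithm 1 makes full use of the idealizations in [1], namely zero delay, exact time measurement and constant natural frequencies. It shows what this model permits. We make no claim about its behavior under delays or noise.

## VI. Numerical Example

Let $f=1$ and $\Delta_0=0.25$. The $3$-robust network simulated in [1] has $N=8$ and $R=6$. Even with $\alpha=1/2$, condition (1) certifies only spreads below $10^{-31}$ there, although the simulations succeed with far larger ones.

Now take $\delta=0.004$, which satisfies (4). By Theorem 2, this spread is tolerated on every $3$-robust digraph with identified links. It is also tolerated on every $4$-robust digraph with anonymous pulses, whatever its size.

For $k=2$, condition (3) reads $N\ge200{,}000$. At each such size, every anonymous two-pulse protocol fails on some $3$-robust digraph.

## VII. Conclusion

We have located the robustness at which the frequency tolerance of deterministic, in-step protocols with instantaneous pulses stops depending on the network size. It is $2f+1$ when links are identified and $3f+1$ when pulses are anonymous. Between these values, anonymous protocols with a fixed pulse budget and a fixed positive phase bound tolerate a spread of only $O(f/N)$. The lower bound does not cover randomized protocols or oscillators that know the whole graph, and we have not tried to optimize its dependence on $k$.
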